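# Nonasymptotic CLT and the Optimal Time-Scale Gap for Two-Time-Scale Stochastic Approximation with Oscillating Fast Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central limit theorems (CLTs) for two-time-scale stochastic approximation assume that the fast iterate settles at an equilibrium. Polyak-Ruppert averaging is then efficient, and for linear systems a bounded ratio of the step sizes $\alpha_k,\gamma_k$ has been recommended. We study nonlinear algorithms whose fast dynamics may instead approach a limit cycle or a quasi-periodic torus. We prove a nonasymptotic Wasserstein-1 CLT and show that both conclusions fail. Under an explicit nondegeneracy condition, the expected error of the average has exactly the order of the mean of $\alpha_k+\gamma_k/\alpha_k$. Thus averaging gains at most a constant factor over the last iterate, a bounded ratio is inconsistent, and error $K^{-1/2}$ requires a ratio of order $\sqrt K$. We then show that one low-pass filter in the slow update restores a centered CLT, without knowledge of the oscillation. The filtered average attains a local minimax lower bound, including its constant.

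## I. Introduction

Two-time-scale stochastic approximation (TSA) runs the coupled recursions

$$
\begin{aligned}
x_{k+1}&=x_k-\alpha_k\big(f(x_k,y_k)-W_k\big),\\
y_{k+1}&=y_k-\gamma_k\big(g(x_k,y_k)-V_k\big),
\end{aligned}\tag{1}
$$

where $N_k=(W_k,V_k)$ is noise and $\gamma_k<\alpha_k$. We write TSA-PR for the Polyak-Ruppert average $\bar y_K$ of the slow iterates, and call $\epsilon_k=\alpha_k/\gamma_k$ the time-scale gap.

The quantitative theory of (1) assumes that, for frozen $y$, the fast equation $\dot x=-f(x,y)$ converges to an equilibrium [2], [3]. Under this hypothesis, Mokkadem and Pelletier [4] proved that TSA-PR is efficient for $\alpha_k\propto k^{-a}$ and $\gamma_k\propto k^{-b}$ whenever $1/2<a<b<1$. Kong, Zeng, Doan and Srikant [1] gave a finite-time version for linear systems and found that a bounded gap minimizes their bound. They ask for a nonasymptotic CLT in the nonlinear setting, and for the best gap there.

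A nonlinear fast system can do something that a stable linear system cannot: it can oscillate forever. This happens for stochastic min-max methods [7] and for learning in games [8]. An agent who slowly tunes a parameter against such learners responds to $g$ averaged over the oscillation. Borkar [6] describes the limiting behavior of TSA when the fast iterate need not converge. To our knowledge, no convergence rate or CLT was known when it oscillates.

**Our contributions** are as follows.

1. Theorem 1 is a nonasymptotic CLT for nonlinear TSA-PR whose fast attractor is an equilibrium, a limit cycle or a Diophantine torus. It identifies the covariance and two biases, of orders $\alpha_k$ and $1/\epsilon_k$.
2. Theorem 2 determines the order of the expected error for a general class of schedules. The averaging principle of [4] fails throughout its range of exponents, and the optimal gap is $\Theta(\sqrt K)$.
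3. Theorem 3 shows that filtering the slow update removes the $1/\epsilon_k$ bias and restores a centered $\sqrt K$ CLT.
4. Theorem 4 shows that no estimator based on the same data has a smaller local minimax constant.

## II. Related Work

Table I compares results for the averaged slow iterate.

**Table I.**

| Reference | Model | Fast attractor | Result |
|---|---|---|---|
| [4] | Nonlinear | Equilibrium | Asymptotic CLT, efficiency |
| [1], [12] | Linear | Equilibrium | Finite-time CLT, bounded gap preferred |
| Theorems 1, 2 | Nonlinear | Cycle or torus | Finite-time biased CLT, optimal gap $\sqrt K$ |
| Theorems 3, 4 | Nonlinear, filtered | Equilibrium, cycle or torus | Finite-time CLT, efficiency |

### A. Averaging and Two-Time-Scale Algorithms

The efficiency of averaging for a single time scale is proved in [5]. Recent work studies the bias of nonlinear TSA with constant steps near a fast equilibrium [15], [16].

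Our $1/\epsilon_k$ bias is the second-order term of classical averaging theory [19], which appears as a Lie bracket in extremum seeking [20]. Lauand and Meyn [18] isolate a bias of this kind in quasi-stochastic approximation, where the oscillation is a prescribed deterministic signal. In (1) the oscillator is noisy, is coupled to $y$, and is simulated with its own step size. Running it faster therefore creates a second bias.

Low-pass filters are standard in extremum seeking [21], and Doan [17] filters operator samples to accelerate TSA near an equilibrium. Our contribution on this point is the proof that such a filter restores statistical efficiency.

### B. Limit Theorems and Quantitative Bounds

Further CLTs for TSA appear in [9]–[11], all with a fast equilibrium. Wasserstein bounds for nonlinear single-time-scale algorithms appear in [13], [14].

Our proofs adapt the Poisson-equation method [22], [23] to a deterministic flow that does not mix. The martingale estimate in Lemma 3 follows the Lindeberg method with predictable remaining variance, as in [24], [25].

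## III. Model and Preliminaries

Let $x\in\mathbb R^{d_f}$ and $y\in\mathbb R^{d_s}$, and let $y^*$ be the target. Put

$$f_0=f(\cdot,y^*),\quad g_0=g(\cdot,y^*),\quad f_1=\nabla_yf(\cdot,y^*),\quad g_1=\nabla_yg(\cdot,y^*).$$

The symbol $\nabla$ without a subscript denotes the Jacobian in $x$. Let $\Phi_t$ be the flow of $\dot x=-f_0(x)$.

### A. Technical Assumptions

**Assumption 1 (Fast Attractor).** There are an integer $\ell\ge0$, a smooth embedding $\iota$ of the torus $\mathbb T^\ell$ with image $\mathcal M$, a vector $\omega\in\mathbb R^\ell$ and constants $c,C>0$ such that:

1. $\Phi_t(\iota(\theta))=\iota(\theta+t\omega)$, and $|n\cdot\omega|\ge c\|n\|^{-C}$ for all nonzero $n\in\mathbb Z^\ell$.
2. With $d(x)=\operatorname{dist}(x,\mathcal M)$, we have $d(\Phi_tx)\le Ce^{-ct}d(x)$ for $t\ge0$ and $x$ near $\mathcal M$.
3. $f$ and $g$ are $C^\infty$ near $\mathcal M\times\{y^*\}$.

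The case $\ell=0$ is an exponentially stable equilibrium, and $\ell=1$ is a hyperbolic attracting limit cycle. For $\ell\ge2$, the arithmetic condition holds for almost every $\omega$. The torus need not remain quasi-periodic for $y\ne y^*$.

Let $\mu$ be the image under $\iota$ of the uniform distribution on $\mathbb T^\ell$.

**Lemma 1.** *There is an open neighborhood $U$ of $\mathcal M$ such that every $\phi\in C^\infty(U)$ has a unique $\mathcal R\phi\in C^\infty(U)$ with*

$$\nabla(\mathcal R\phi)\,f_0=\phi-\mu(\phi),\qquad \mu(\mathcal R\phi)=0.$$

*Proof.* See Appendix A. ∎

Applying $\mathcal R$ entrywise, define

$$u=\mathcal Rg_0,\qquad J=[-\nabla u,\ I],\qquad A=g_1-\nabla u\,f_1,\qquad \Delta=\mu(A).$$

For the linear model of [1], $\nabla u=A_{sf}A_{ff}^{-1}$ and $\Delta$ is the Schur complement used there.

**Assumption 2 (Slow Stability).** $\mu(g_0)=0$ and $-\Delta$ is Hurwitz.

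**Assumption 3 (Noise).** Let $\mathcal H_k$ be the history before $N_k$ is drawn, and let $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal H_k]$. Whenever $(x_k,y_k)$ is near $\mathcal M\times\{y^*\}$,

$$\mathbb E_kN_k=0,\qquad \mathbb E_k[N_kN_k^T]=\Gamma(x_k,y_k),\qquad \mathbb E_k\|N_k\|^p\le C_p\ \text{ for all }p\ge2.$$

The function $\Gamma$ is smooth and may be singular. Its fast block is $\Gamma_{ff}$.

The effective noise and its covariances are

$$\xi_k=J(x_k)N_k,\qquad \bar\Gamma=\mu\big(J\,\Gamma(\cdot,y^*)J^T\big),\qquad \Sigma^*=\Delta^{-1}\bar\Gamma\Delta^{-T}.$$

Let $h$ have coordinates $h_i=\frac12\operatorname{Tr}\big[\nabla^2u_i\,(f_0f_0^T+\Gamma_{ff}(\cdot,y^*))\big]$. The two bias vectors are

$$B_\alpha=\mu(h),\qquad B_\delta=\mu(Au).$$

Finally, put

$$\delta_k=\gamma_k/\alpha_k=1/\epsilon_k,\qquad \rho_k=\alpha_k+\delta_k\ \ge\ 2\sqrt{\gamma_k}.$$

**Assumption 4 (Step Size and Initialization).** The iteration starts at time $k_0$. For some $L\ge1$ and all $k\ge k_0$:

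1. $\alpha_k$ and $\delta_k$ are positive and nonincreasing, and $k\gamma_k$ is nondecreasing.
2. $\alpha_k\le k^{-1/L}$ and $|\delta_k-2\delta_{k+1}+\delta_{k+2}|\le L\delta_k/k^2$.
3. $k_0\gamma_{k_0}\ge\Lambda$, and each of $\rho_{k_0}$, $d(x_{k_0})$ and $\|y_{k_0}-y^*\|$ is at most $1/\Lambda$.

Here $\Lambda$ is a sufficiently large constant, depending only on the problem and on $L$.

**Time-scale gap.** The steps $\alpha_k=\alpha_1k^{-a}$ and $\gamma_k=\gamma_1k^{-b}$ with $0<a<b<1$ are admissible once $k_0$ is large. So are $0<a=b<1$ with a large constant gap, and $0<a<b=1$ with large $\gamma_1$.

Unless stated otherwise, constants $c,C,C_p$ depend only on the problem, on $L$ and on their subscript. Our bounds therefore also cover schedules tuned to the horizon. We write $\|\cdot\|_p$ for the $L^p$ norm. Unmarked sums run over $k_0\le k\le K$, and

$$\bar y_K=\frac1{K-k_0+1}\sum y_k,\qquad \bar\rho_K=\frac1K\sum\rho_k.$$

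## IV. Main Results

A limit cycle cannot be globally asymptotically stable in $\mathbb R^{d_f}$, so the results are local. For small fixed radii $r_f,r_s$, let $D=\{x:d(x)\le r_f\}\subset U$. Let $\tau$ be the first time at which $x_k\notin D$ or $\|y_k-y^*\|>r_s$, and put $\Omega_K=\{\tau>K\}$. We first bound the exit probability and the last iterate.

**Lemma 2.** *Under Assumptions 1–4, $\mathbb P(\tau=\infty)\ge1/2$. For all $p\ge2$ and $k\ge k_0$,*

$$\mathbb P(k\le\tau<\infty)\le C_pk^{-p},\qquad \big\|(y_k-y^*)1_{\Omega_k}\big\|_p\le C_p\big(\rho_k+(k_0/k)^2\big).$$

*Proof.* See Appendix B. ∎

Define the usual averaging weights

$$Q_k=\gamma_k\sum_{n=k+1}^K\ \prod_{i=k+1}^{n-1}(I-\gamma_i\Delta),$$

and set

$$m_K=-\frac1K\sum Q_k(\alpha_kB_\alpha+\delta_kB_\delta),\qquad \Sigma_K=\frac1K\sum Q_k\bar\Gamma Q_k^T.$$

We write $\mathcal W_1$ for the Wasserstein-1 distance.

**Theorem 1.** *Under Assumptions 1–4, for every $K\ge k_0$ and conditionally on $\Omega_K$,*

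$$\mathcal W_1\Big(\sqrt K(\bar y_K-y^*-m_K),\ \mathcal N(0,\Sigma_K)\Big)\le C\left(\frac{k_0+\sum\rho_k^2}{\sqrt K}+K^{-1/7}\right).$$

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(a) Suppose that the segment joining $B_\alpha$ and $B_\delta$ does not contain $0$. Then, for all $K\ge k_0^2$,*

$$c\,\bar\rho_K\le\big\|\mathbb E[\bar y_K-y^*\mid\Omega_K]\big\|\le\mathbb E\big[\|\bar y_K-y^*\|\mid\Omega_K\big]\le C\bar\rho_K.$$

*(b) For polynomial steps with $0<a<b<1$, and for any $B_\alpha,B_\delta$,*

$$\bar y_K-y^*=-\Delta^{-1}\left(\frac{\alpha_K}{1-a}B_\alpha+\frac{\delta_K}{1-b+a}B_\delta\right)+o(\rho_K)$$

*in $L^1$ conditionally on $\Omega_K$.*

*Proof of both theorems.* See Appendix C. ∎

**Technical Insights of Theorem 2.** Under the hypothesis of part (a), four conclusions follow for admissible schedules.

- **Averaging does not improve the rate.** By Lemma 2, the last iterate already has error $O(\rho_K)$, and $\rho_K\le2\bar\rho_K$.
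- **A bounded gap is inconsistent.** The error is at least $c/\epsilon_K$. This includes the horizon-dependent exponents recommended for linear systems in [1].
- **The classical schedules miss the $K^{-1/2}$ rate.** The error is at least $c\sqrt{\gamma_K}$, so $\sqrt K$ times the error diverges whenever $K\gamma_K\to\infty$. Polynomial steps give $\Theta(K^{-\min(a,b-a)})$.
- **The optimal gap is $\Theta(\sqrt K)$.** Since $\alpha_K\delta_K\ge\Lambda/K$, a fixed schedule has error $O(K^{-1/2})$ if and only if $\alpha_K\asymp\delta_K\asymp K^{-1/2}$. Even then, the scaled error has a mean bounded away from zero.

The first bias arises because discretization and noise displace the fast attractor. The second arises because $y_k$ carries a ripple $\delta_ku(x_k)$, which is correlated with the oscillating Jacobian $A(x_k)$. At an equilibrium, $u$ vanishes on $\mathcal M$, so $B_\delta=0$.

For $\ell\ge1$, small changes of $g$ move both vectors freely. Let $e\in\mathbb R^{d_s}$. Adding $(x^Tf_0(x))e$ to $g$ adds a positive multiple of $e$ to $B_\alpha$. Adding $e\,u(x)^T(y-y^*)$ adds $\mu(\|u\|^2)e$ to $B_\delta$ and leaves $\Delta$ and $B_\alpha$ unchanged. Thus the hypothesis of (a) is the typical case when $d_s\ge2$. When $d_s=1$ it says that the biases have the same sign, and part (b) covers opposite signs.

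### A. Restoring the Averaging Principle

Keep the fast update, fix $\beta>0$, and replace the slow update by

$$
\begin{aligned}
v_{k+1}&=v_k+\beta\gamma_k\big(g(x_k,y_k)-V_k-v_k\big),\qquad v_{k_0}=0,\\
y_{k+1}&=y_k-\gamma_kv_k.
\end{aligned}\tag{2}
$$

This uses the same samples and needs no knowledge of $\mathcal M$, $\ell$ or $\omega$. We require $\beta\operatorname{Re}\nu>(\operatorname{Im}\nu)^2$ for every eigenvalue $\nu$ of $\Delta$. If the spectrum is real, every $\beta>0$ qualifies. Assumption 4 and the event $\Omega_K$ now refer to the slow variable $(y,v)$, with target $(y^*,0)$.

**Theorem 3.** *Let Assumptions 1–4 hold, with $\bar\Gamma\succ0$ and $\beta$ as above. Use polynomial steps with $a>1/2$ and $a+1/4<b<1$. Conditionally on $\Omega_K$, the average of the iterates $y_k$ in (2) satisfies*

$$\mathcal W_1\Big(\sqrt K(\bar y_K-y^*),\ \mathcal N(0,\Sigma^*)\Big)=O\big(K^{1/2-a}+K^{1/2-2(b-a)}+K^{b-1}\big).$$

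*The implied constant may depend on the schedule and on $\beta$. For $(a,b)=(3/5,9/10)$ the bound is $O(K^{-1/10})$, and with $Z\sim\mathcal N(0,\Sigma^*)$,*

$$\mathbb E\big[\|\bar y_K-y^*\|\mid\Omega_K\big]=\frac{\mathbb E\|Z\|}{\sqrt K}+O(K^{-3/5}).$$

*Proof.* See Appendix C. ∎

The same proof applies to unfiltered TSA-PR whenever $B_\delta=0$. In particular, it applies to nonlinear TSA with a fast equilibrium.

### B. Optimality of the Filtered Average

Suppose that the noise is i.i.d. $\mathcal N(0,\Gamma)$ with $\Gamma\succ0$. Cut off $u$ smoothly outside a neighborhood of $D$. Put $F=(f,g)$ and consider the family

$$F_\vartheta=(f_\vartheta,g_\vartheta)=F-H(x)\vartheta,\qquad H=\Gamma J^T\bar\Gamma^{-1}\Delta,\qquad \vartheta\in\mathbb R^{d_s}.$$

A *solution* for $F_\vartheta$ is a point $y$ in a small fixed ball around $y^*$ at which $g_\vartheta(\cdot,y)$ has mean zero under some invariant probability measure of $\dot x=-f_\vartheta(x,y)$ supported in $D$. Appendix D shows that solutions exist for small $\vartheta$. Let $y^*(\vartheta)$ be any one of them.

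A *design* chooses $(x_k,y_k)$ from past observations and then observes $F_\vartheta(x_k,y_k)-N_k$. Both (1) and (2) are designs.

**Theorem 4.** *Fix a design and decreasing events $\Omega_K$, determined by the data up to time $K$, with $\mathbb P_0(\bigcap_K\Omega_K)>0$. Suppose that, conditionally on $\Omega_K$, we have $K^{-1}\sum\phi(x_k)\to\mu(\phi)$ in $\mathbb P_0$-probability for every bounded smooth $\phi$. Then every sequence of estimators $T_K$, even one that knows $F$, $H$ and $\Gamma$, satisfies*

$$\lim_{R\to\infty}\liminf_{K\to\infty}\ \sup_{\|\vartheta\|\le R/\sqrt K}\sqrt K\ \mathbb E_\vartheta\big[\|T_K-y^*(\vartheta)\|\mid\Omega_K\big]\ge\mathbb E\|Z\|.$$

*The algorithm of Theorem 3 satisfies the hypothesis, and its average attains equality.*

*Proof.* See Appendix D. ∎

The hypothesis says that the attractor is sampled according to $\mu$. It is the natural one when the slow agent observes the fast dynamics but cannot choose their phase.

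## V. A Worked Example

Let $x\in\mathbb R^2$ have polar angle $\theta$, and let $x^\perp$ be its rotation by $\pi/2$. Take $y\in\mathbb R$, $\Gamma=I$, and

$$f=(\|x\|^2-1)x-x^\perp,\qquad g=(1+\cos\theta)y+\sin\theta+\|x\|^2-1.$$

The unit circle is an attracting cycle with $\dot\theta=1$, and $y^*=0$. Direct differentiation gives $u=\cos\theta+\log\|x\|$. Hence $A=1+\cos\theta$, $\Delta=1$ and $B_\delta=1/2$.

The contribution of $\cos\theta$ to $h$ is odd in $x$ and has mean zero. On the circle, the Hessian of $\log\|x\|$ is $I-2xx^T$. Therefore $B_\alpha=1/2$. Also $\Sigma^*=1+\mu(\|\nabla u\|^2)=5/2$.

Take $\alpha_k=k^{-3/5}$ and $\gamma_k=k^{-9/10}$, which lie in the range of [4]. Theorems 2 and 3 give the following limits, conditionally on $\Omega_K$.

- For TSA-PR, $K^{3/10}\bar y_K\to-5/7$.
- With the filter, $\sqrt K\,\bar y_K\Rightarrow\mathcal N(0,5/2)$.

## VI. Proof Sketches for Theorems 1 and 3

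**Theorem 1.** In the linear analysis of [1], one subtracts $A_{sf}A_{ff}^{-1}$ times the fast equation from the slow equation. We instead expand the increment of $u(x_k)$. This isolates the martingale difference $\xi_k$ and leaves a recursion for $y_k-\delta_ku(x_k)$ with oscillating coefficients. A second application of Lemma 1 replaces these coefficients by their means. The result is a linear recursion with bias $\alpha_kB_\alpha+\delta_kB_\delta$ and a remainder of order $\rho_k^2$. A third application averages the conditional covariance of $\xi_k$, so a martingale CLT applies without any mixing of the phase.

**Theorem 3.** Algorithm (2) is itself an instance of (1). Its leading ripple lies entirely in $v$, and $v$ enters the dynamics with constant coefficients. The ripple is therefore uncorrelated with the Jacobian, and the second bias vanishes.

## VII. Conclusion

The best time-scale gap for nonlinear TSA depends on the fast attractor. When that attractor oscillates, two biases appear whose sizes have product of order $\gamma_k$. They prevent Polyak-Ruppert averaging from being efficient and force a gap of order $\sqrt K$. Filtering the slow update removes one of them and attains the optimal error constant.

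Our results are local and assume smooth fields and martingale noise. They do not cover chaotic attractors, for which Lemma 1 fails. We do not claim that the exponents $1/7$ and $1/10$ in the Wasserstein bounds are optimal.

## Appendix A. Auxiliary Results

Throughout the appendices, $y^*=0$.

### A. Step-Size Estimates

By Assumption 4, $kt_k$ is nondecreasing for each $t\in\{\alpha,\delta,\gamma,\rho,\sqrt\gamma\}$. Hence

$$1\le t_k/t_{k+1}\le1+1/k,\qquad 0\le t_k-t_{k+1}\le t_k/k\le\gamma_kt_k.\tag{3}$$

Put $\kappa_k=(\delta_k-\delta_{k+1})/\gamma_k$. By (3) and the bound on second differences,

$$0\le\kappa_k\le\delta_k,\qquad|\kappa_{k+1}-\kappa_k|\le\frac{(L+1)\delta_k}{k^2\gamma_k}\le C\gamma_k\delta_k.\tag{4}$$

We have $k_0\ge\Lambda$. For $K\ge k_0^2$,

$$\sum\rho_k\ge K\rho_K/2\ge K\sqrt{\gamma_K}\ge\sqrt{\Lambda K}.\tag{5}$$

A linear change of the slow coordinates affects only the constants in our upper and two-sided bounds. We may therefore assume $\Delta+\Delta^T\succ0$ when proving them. For some $\lambda>0$ and large $\Lambda$, we then have $\|I-\gamma_k\Delta\|\le1-2\lambda\gamma_k$ and $\lambda k\gamma_k\ge2$.

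Let $\Pi_{j,k}=\prod_{i=j}^{k-1}(1-\lambda\gamma_i)$. For each sequence $t$ above,

$$\Pi_{k_0,k}\le(k_0/k)^2,\qquad\sum_{j=k_0}^{k-1}\gamma_j\Pi_{j+1,k}\,t_j\le\frac{2t_k}\lambda.\tag{6}$$

The first bound follows from $\lambda\gamma_i\ge2/i$. The second follows by induction, because $(1-\lambda\gamma_k/2)t_k\le(1-1/k)t_k\le t_{k+1}$.

We also use Burkholder's inequality in the following form: for martingale differences $X_k$ and $p\ge2$, $\|\sum X_k\|_p^2\le C_p\sum\|X_k\|_p^2$.

### B. Proof of Lemma 1

Let $U$ be the forward orbit of a small open tube around $\mathcal M$. It is open and forward invariant. If the tube is small enough, Assumption 1 applies on a neighborhood of its closure and $d^2$ is smooth there.

**Step 1: growth of derivatives.** We claim that

$$\sup_U\|\nabla^j\Phi_t\|\le C_{j,\eta}e^{\eta t}\qquad\text{for all }j\ge1,\ \eta>0.\tag{7}$$

At points of $\mathcal M$, the matrix $\nabla\Phi_t$ is block triangular with respect to the tangent and normal spaces. The tangent block is bounded, since the flow on $\mathcal M$ is conjugate to a translation. The normal block is $O(e^{-ct})$, by differentiating the attraction estimate. Writing the flow as a product of time-one maps bounds the off-diagonal block by a geometric series. Thus $\nabla\Phi_t$ is bounded on $\mathcal M$, uniformly in $t\ge0$.

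Given $\eta$, choose $T$ such that $\|\nabla\Phi_T\|<e^{\eta T}$ on $\mathcal M$, and hence on a neighborhood of $\mathcal M$. All orbits in $U$ stay in that neighborhood after a fixed time. The chain rule gives (7) for $j=1$. Each higher derivative solves the variational equation with a forcing term polynomial in lower derivatives. Variation of constants and induction give (7) for all $j$.

**Step 2: solution on the torus.** On $\mathcal M$, the equation is $-\omega\cdot\nabla_\theta\psi_0=\phi-\mu(\phi)$. The Fourier coefficients of $\phi\circ\iota$ decay faster than any power. Dividing them by $-i\,n\cdot\omega$ therefore gives a smooth solution. Extend $\psi_0$ smoothly to $U$. Then $\phi_1=\phi-\mu(\phi)-\nabla\psi_0f_0$ vanishes on $\mathcal M$.

**Step 3: solution off the torus.** On a closed ball $B\subset U$, we have $\|\phi_1\circ\Phi_t\|_{C^0(B)}\le Ce^{-ct}$. By (7), every $C^j(B)$ norm grows subexponentially. The interpolation inequality

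$$\|w\|_{C^j(B)}\le C\|w\|_{C^0(B)}^{1/2}\|w\|_{C^{2j}(B)}^{1/2}$$

then shows that every such norm decays exponentially. Hence $\psi_1=\int_0^\infty\phi_1\circ\Phi_t\,dt$ is smooth, and $\nabla\psi_1f_0=\phi_1$. Centering $\psi_0+\psi_1$ gives $\mathcal R\phi$.

The difference of two solutions is constant along orbits. It is constant on $\mathcal M$, where orbits are dense, and hence on $U$. This proves uniqueness. ∎

### C. A Martingale CLT

**Lemma 3.** *Let $X_1,\dots,X_n$, with $n\le K$, be martingale differences for a filtration $(\mathcal F_k)$, with $\mathbb E[\|X_k\|^3\mid\mathcal F_{k-1}]\le CK^{-3/2}$. Let $\mathsf V_k=\sum_{j\le k}\mathbb E[X_jX_j^T\mid\mathcal F_{j-1}]$, and let $0\preceq\Sigma\preceq CI$ be deterministic. For every $\varepsilon>0$,*

$$\mathcal W_1\Big(\sum_{k\le n}X_k,\ \mathcal N(0,\Sigma)\Big)\le C'\Big(\sqrt\varepsilon+\frac1{\varepsilon\sqrt K}+\mathbb P\big(\|\mathsf V_n-\Sigma\|>\varepsilon\big)^{1/2}\Big).$$

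*Proof.* Let $\pi$ denote the probability on the right. Multiply $X_k$ by the predictable indicator of $\{\mathsf V_k\preceq\Sigma+\varepsilon I\}$. Denote the new partial sums by $S_k$ and their predictable covariances by $\mathsf V_k'$. Nothing changes when $\|\mathsf V_n-\Sigma\|\le\varepsilon$. Since $\operatorname{Tr}\mathsf V_n$ is bounded, the total sum changes by $O(\sqrt\pi)$ in $L^2$.

The matrix $P_k=\Sigma+2\varepsilon I-\mathsf V_k'$ is predictable and satisfies $P_k\succeq\varepsilon I$. For a 1-Lipschitz $\varphi$ and an independent standard Gaussian vector $G$, let

$$\varphi_k(s)=\mathbb E_G\,\varphi(s+P_k^{1/2}G).$$

Gaussian smoothing gives $\|\nabla^3\varphi_k\|=O(1/\varepsilon)$. Moreover,

$$\varphi_{k-1}(s)=\mathbb E_G\,\varphi_k\big(s+(P_{k-1}-P_k)^{1/2}G\big).$$

This Gaussian increment has the same first two conditional moments as $S_k-S_{k-1}$. Taylor's theorem therefore gives

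$$|\mathbb E\varphi_k(S_k)-\mathbb E\varphi_{k-1}(S_{k-1})|=O(K^{-3/2}/\varepsilon).$$

Sum over $k$. At the first endpoint, $\varphi_0(0)$ differs from $\mathbb E\varphi(\Sigma^{1/2}G)$ by $O(\sqrt\varepsilon)$. At the last, $\mathbb E|\varphi_n(S_n)-\varphi(S_n)|\le\mathbb E(\operatorname{Tr}P_n)^{1/2}=O(\sqrt\varepsilon+\pi)$. ∎

## Appendix B. Moment Analysis of TSA

Fix $r_f$ with $D\subset U$. Each function of $x$ used below is first constructed on $U$ and then cut off outside a neighborhood of $D$. Its derivatives are then globally bounded, so Taylor's formula applies even when $x_{k+1}\notin D$.

Put $s_k=\rho_k+\|y_k\|$. On $\{k<\tau\}$, write $O_k(t)$ for a quantity whose conditional $L^p$ norm given $\mathcal H_k$ is at most $C_pt$ for every $p$. Call $e$ *negligible* if

$$e=O_k(s_k)\quad\text{and}\quad\|\mathbb E_ke\|\le Cs_k^2.$$

Since $s_k$ is bounded on $\{k<\tau\}$, every $O_k(s_k^2)$ term is negligible. So is every conditionally centered $O_k(s_k)$ term. We write $\mathrm{negl}$ for a negligible term. The constants in this notation do not depend on the small radius $r_s$ or on $\Lambda$.

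For $\psi=\mathcal R\phi$ and $k<\tau$, Taylor's formula and Lemma 1 give

$$\frac{\psi(x_k)-\psi(x_{k+1})}{\alpha_k}=\phi(x_k)-\mu(\phi)-\nabla\psi(x_k)W_k+O_k(s_k).\tag{8}$$

### A. The Decomposition

**Lemma 4.** *There is an adapted sequence $\hat y_k$ such that*

$$\|y_k-\delta_ku(x_k)-\hat y_k\|\le C\delta_ks_k\qquad\text{for all }k,\tag{9}$$

*and, for $k<\tau$,*

$$\hat y_{k+1}=(I-\gamma_k\Delta)\hat y_k-\gamma_k\big(\alpha_kB_\alpha+\delta_kB_\delta-\xi_k+e_k\big),\tag{10}$$

*where $e_k$ is negligible.*

*Proof.* Functions without an argument are evaluated at $x_k$.

**Step 1: remove the ripple.** Expand $u$ one order further than in (8). After division by $\alpha_k$, the quadratic Taylor term is $O_k(\alpha_k)$, with conditional mean $\alpha_kh+O(\alpha_k\|y_k\|)$. Thus

$$\frac{u(x_k)-u(x_{k+1})}{\alpha_k}=g_0+\nabla u\,f_1y_k-\nabla u\,W_k-\alpha_kh+\mathrm{negl}.$$

Since $g(x_k,y_k)=g_0+g_1y_k+O(\|y_k\|^2)$, it follows that

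$$g(x_k,y_k)-V_k=\frac{u(x_k)-u(x_{k+1})}{\alpha_k}+Ay_k+\alpha_kh-\xi_k+\mathrm{negl}.$$

Put $\tilde y_k=y_k-\delta_ku(x_k)$. Substituting the last display in (1) gives

$$\tilde y_{k+1}=\tilde y_k-\gamma_k\big(Ay_k+\alpha_kh-\kappa_ku(x_{k+1})-\xi_k+\mathrm{negl}\big).$$

By (4), replacing $u(x_{k+1})$ by $u(x_k)$ here costs a negligible term. Define

$$\Psi=[A,\ h,\ Au,\ -u],\qquad\zeta_k=(\tilde y_k,\ \alpha_k,\ \delta_k,\ \kappa_k).$$

Then $\|\zeta_k\|\le Cs_k$, $\mu(\Psi)=[\Delta,B_\alpha,B_\delta,0]$, and

$$\tilde y_{k+1}=\tilde y_k-\gamma_k\big(\Psi(x_k)\zeta_k-\xi_k+\mathrm{negl}\big).\tag{11}$$

**Step 2: average the coefficients.** Let $\Xi=\mathcal R\Psi$ and $\hat y_k=\tilde y_k-\delta_k\Xi(x_k)\zeta_k$. This gives (9). The increment of the subtracted term is

$$\delta_k\big(\Xi(x_{k+1})-\Xi(x_k)\big)\zeta_k+\Xi(x_{k+1})\big(\delta_{k+1}\zeta_{k+1}-\delta_k\zeta_k\big).$$

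By (8), the first summand equals $-\gamma_k\big[(\Psi(x_k)-\mu(\Psi))\zeta_k+\mathrm{negl}\big]$.

By (3), (4) and (11),

$$\delta_{k+1}\zeta_{k+1}-\delta_k\zeta_k=\gamma_k\big[\delta_{k+1}(\xi_k,0,0,0)+O_k(s_k^2)\big].$$

Since $\Xi(x_{k+1})=\Xi(x_k)+O_k(\alpha_k)$ and $\mathbb E_k\xi_k=0$, the second summand is $\gamma_k$ times a negligible term.

Subtracting both summands from (11) yields

$$\hat y_{k+1}=\hat y_k-\gamma_k\big(\Delta\tilde y_k+\alpha_kB_\alpha+\delta_kB_\delta-\xi_k+\mathrm{negl}\big).$$

Finally, $\Delta(\tilde y_k-\hat y_k)=O(s_k^2)$, which proves (10). ∎

### B. Proof of Lemma 2

**Slow iterate.** Define $M_{k_0}=0$ and

$$M_{k+1}=(I-\gamma_k\Delta)M_k+\gamma_k(\xi_k-e_k+\mathbb E_ke_k)1_{k<\tau}.$$

Burkholder's inequality and (6) give $\|M_k\|_p\le C_p\sqrt{\gamma_k}$.

For large $\Lambda$, (9) implies $\|y_k\|\le2\|\hat y_k\|+C\delta_k$ for every $k$. For $k<\tau$, we also have $\|\mathbb E_ke_k\|\le C(\rho_k+r_s\|y_k\|)$. If $r_s$ is small, (10) therefore gives

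$$\|\hat y_{k+1}-M_{k+1}\|\le(1-\lambda\gamma_k)\|\hat y_k-M_k\|+C\gamma_k(\rho_k+\|M_k\|),\qquad k<\tau.$$

Iterating and using (6), we obtain for $k\le\tau$

$$\|y_k\|\le C\big(\Lambda^{-1}(k_0/k)^2+\rho_k+Y_k\big),\qquad Y_k=\|M_k\|+\sum_{j=k_0}^{k-1}\gamma_j\Pi_{j+1,k}\|M_j\|.\tag{12}$$

By (6), $\|Y_k\|_p\le C_p\sqrt{\gamma_k}\le C_p\rho_k$. This proves the moment bound.

**Fast iterate.** Let $\chi=\mathcal R(d^2)=\int_0^\infty d(\Phi_t\,\cdot)^2\,dt$. It is positive off $\mathcal M$ and satisfies $\chi\le Cd^2$ on $D$. Instead of cutting it off to zero, extend it so that it stays positive off $\mathcal M$ and equals $1$ outside a compact set. Then $\chi\ge\chi_0>0$ outside $D$.

For $k<\tau$, (8) gives

$$\chi(x_{k+1})\le(1-c\alpha_k)\chi(x_k)+C\alpha_ks_k+\alpha_kn_k,$$

where $n_k$ is a martingale difference of size $O_k(1)$. Hence, for $k\le\tau$,

$$\chi(x_k)\le C(r_s+\Lambda^{-1})+M_k',\tag{13}$$

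where $M'_{k_0}=0$ and $M'_{k+1}=(1-c\alpha_k)M'_k+\alpha_kn_k1_{k<\tau}$. The argument for (6), with $(c,\alpha)$ in place of $(\lambda,\gamma)$, gives $\|M_k'\|_p\le C_p\sqrt{\alpha_k}$.

**Exit time.** Choose $r_s$ small and then $\Lambda$ large, so that the deterministic parts of (12) and (13) are below $r_s/2$ and $\chi_0/2$, respectively. Then $\tau=k$ forces $Y_k\ge c$ or $M_k'\ge c$. By Markov's inequality,

$$\mathbb P(\tau=k)\le C_p\alpha_k^{p/2}\le C_pk^{-p/(2L)}.$$

Since $p$ is arbitrary, summation gives the tail bound. Since $k_0\ge\Lambda$, it also gives $\mathbb P(\tau<\infty)\le1/2$ for large $\Lambda$. ∎

## Appendix C. Nonasymptotic CLT for TSA-PR

### A. Weighted Sums

**Lemma 5.** *Let $\phi$ be a fixed smooth function. Let $w_k$ be deterministic, with $|w_k|\le t_k\le C$ and $|w_{k+1}-w_k|\le\gamma_kt_k$. Then*

$$\Big\|1_{\Omega_K}\sum w_k\big(\phi(x_k)-\mu(\phi)\big)\Big\|_p\le C_p\Big(k_0+\sum t_k\rho_k+\big(\textstyle\sum t_k^2\big)^{1/2}\Big).$$

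*Proof.* Multiply (8) by $w_k$ and sum. By (3),

$$|w_{k+1}/\alpha_{k+1}-w_k/\alpha_k|\le Ct_k\delta_k,\qquad|w_{k_0}|/\alpha_{k_0}\le Ck_0.$$

Summation by parts bounds the contribution of the increments of $\psi$ by $C(k_0+\sum t_k\delta_k)$. In the other two sums we may insert $1_{k<\tau}$. Burkholder's inequality bounds the noise term, and Lemma 2 bounds the $O_k(s_k)$ term. ∎

**Lemma 6.** *The averaging weights satisfy*

$$\|Q_k-\Delta^{-1}\|\le C\Big(\Pi_{k,K}+\frac1{k\gamma_k}\Big),\qquad\|Q_{k+1}-Q_k\|\le C\gamma_k.$$

*In particular, $\|Q_k\|\le C$. Moreover, $\sum\Pi_{k,K}\le1/(\lambda\gamma_K)$.*

*Proof.* Let $R_k=Q_k-\Delta^{-1}$ and $q_k=\gamma_k/\gamma_{k+1}\in[1,1+1/k]$. The definition of $Q_k$ gives $R_K=-\Delta^{-1}$ and

$$R_k=q_k(I-\gamma_{k+1}\Delta)R_{k+1}+(q_k-1)\Delta^{-1}.$$

Hence $\|R_k\|\le(1-\lambda\gamma_k)\|R_{k+1}\|+C/k$. Iterate this inequality, using $1/j\le\gamma_j/(k\gamma_k)$ for $j\ge k$ and $\sum_{j\ge k}\gamma_j\Pi_{k,j}\le1/\lambda$. This proves the first bound. The second follows from the same recursion. The last follows from $\Pi_{k,K}\le(1-\lambda\gamma_K)^{K-k}$. ∎

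### B. Proof of Theorem 1

**Step 1: linear expansion.** We show that

$$\Big\|1_{\Omega_K}\Big(K\bar y_K-Km_K-\sum Q_k\xi_k\Big)\Big\|_p\le C_p\Big(k_0+\sum\rho_k^2\Big).\tag{14}$$

On $\Omega_K$, solve (10) and sum the solution. By (6), the initial condition contributes $O(k_0)$, so

$$\sum\hat y_k=Km_K+\sum Q_k\xi_k-\sum Q_ke_k+O(k_0).$$

Lemma 2 gives $\sum\|s_k1_{k<\tau}\|_{2p}^2\le C_p(k_0+\sum\rho_k^2)$. This bounds $\sum Q_k\mathbb E_ke_k$. By Burkholder's inequality, its square root bounds $\sum Q_k(e_k-\mathbb E_ke_k)$.

By (9), $\sum(y_k-\hat y_k)=\sum\delta_ku(x_k)+O(\sum s_k^2)$. Since $\mu(u)=0$, Lemma 5 with $w_k=t_k=\delta_k$ bounds the first sum by the right side of (14). Finally, $K\bar y_K=\sum y_k+O(k_0)$ on $\Omega_K$. This proves (14).

**Step 2: Gaussian approximation.** Put

$$\mathcal E_K=K^{-1/2}\Big(k_0+\sum\rho_k^2\Big)+K^{-1/7},\qquad X_k=K^{-1/2}Q_k\xi_k1_{k<\tau}.$$

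By (14), it suffices to show that $\sum X_k$, conditioned on $\Omega_K$, is within $C\mathcal E_K$ of $\mathcal N(0,\Sigma_K)$. Both laws have bounded second moments. The claim is therefore immediate if $K<k_0^2$, since then $\mathcal E_K\ge1$.

Otherwise let $n=\lceil\sqrt K\rceil$. Removing the terms with $k<n$ costs $O(K^{-1/4})$. By Lemma 2, $\mathbb P(\Omega_n\setminus\Omega_K)\le C/K$. By Cauchy–Schwarz, conditioning on $\Omega_n$ instead of $\Omega_K$ then costs $O(K^{-1/2})$.

Conditionally on $\Omega_n\in\mathcal H_n$, the terms $X_n,\dots,X_K$ are martingale differences satisfying the moment condition of Lemma 3. On $\Omega_K$, their total predictable covariance is

$$\mathsf V=\frac1K\sum_{k=n}^KQ_kJ(x_k)\Gamma(x_k,y_k)J(x_k)^TQ_k^T.$$

Restore the terms with $k<n$, at cost $O(K^{-1/2})$, and replace $\Gamma(x_k,y_k)$ by $\Gamma(x_k,0)$ using Lemma 2. Then apply Lemma 5 entrywise, with $w_k$ a product of two entries of $Q_k$. Lemma 6 permits $t_k=C$. Using (5), we obtain

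$$\|1_{\Omega_K}(\mathsf V-\Sigma_K)\|_p\le C_p\big(\bar\rho_K+K^{-1/2}+k_0/K\big)\le C_p\bar\rho_K.$$

Choose $\varepsilon=\mathcal E_K^2$. Cauchy–Schwarz gives $\mathcal E_K\ge\sqrt K\bar\rho_K^2$, so

$$\varepsilon\ge\big(\sqrt K\bar\rho_K^2\big)^{1/2}\big(K^{-1/7}\big)^{3/2}=K^{1/28}\bar\rho_K.$$

Markov's inequality with $p=28$ yields $\mathbb P(\|\mathsf V-\Sigma_K\|>\varepsilon\mid\Omega_n)\le C/K$. Also $1/(\varepsilon\sqrt K)\le K^{-3/14}$. Lemma 3 now gives the bound $C\mathcal E_K$. ∎

### C. Proof of Theorem 2

Let $K\ge k_0^2$ and $b_K=-\Delta^{-1}\sum(\alpha_kB_\alpha+\delta_kB_\delta)$. The sequence $\rho_k$ is nonincreasing, while $\Pi_{k,K}$ is nondecreasing in $k$. Chebyshev's sum inequality and Lemma 6 therefore give

$$\sum\rho_k\Pi_{k,K}\le\frac{C}{K\gamma_K}\sum\rho_k\le C\sum\frac{\rho_k}{k\gamma_k}.$$

Consequently $\|Km_K-b_K\|\le C\sum\rho_k/(k\gamma_k)$. The martingale in (14) has $L^2$ norm $O(\sqrt K)$ on $\Omega_K$. Since $k_0\le\sqrt K$,

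$$\mathbb E\big[\|K\bar y_K-b_K\|\mid\Omega_K\big]\le C\Big(\sum\frac{\rho_k}{k\gamma_k}+\sum\rho_k^2+\sqrt K\Big).\tag{15}$$

By Assumption 4 and (5), the right side is at most $C\Lambda^{-1/2}\sum\rho_k$.

Under the hypothesis of (a), compactness of the segment gives $c\sum\rho_k\le\|b_K\|\le C\sum\rho_k$. Taking $\Lambda$ large proves (a).

In case (b), $k\gamma_k\to\infty$ and $\rho_k\to0$. By (5), the right side of (15) is then $o(\sum\rho_k)$. It remains to use $\sum\alpha_k\sim K\alpha_K/(1-a)$ and $\sum\delta_k\sim K\delta_K/(1-b+a)$. ∎

### D. Proof of Theorem 3

Algorithm (2) has the form (1), with slow variable $(y,v)$, slow field $(v,\ \beta(v-g(x,y)))$ and slow noise $(0,-\beta V_k)$. Mark its quantities with a superscript $+$. The definitions in Section III give

$$u^+=\begin{pmatrix}0\\-\beta u\end{pmatrix},\qquad A^+=\begin{pmatrix}0&I\\-\beta A&\beta I\end{pmatrix},\qquad\xi_k^+=\begin{pmatrix}0\\-\beta\xi_k\end{pmatrix}.$$

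**Stability.** If $s$ is an eigenvalue of $\Delta^+=\mu(A^+)$, then $\nu=s-s^2/\beta$ is an eigenvalue of $\Delta$. Suppose $s=-\sigma+it$ with $\sigma\ge0$. Then $\operatorname{Re}\nu\le t^2/\beta$ and $|\operatorname{Im}\nu|\ge|t|$, contradicting the choice of $\beta$. Thus Assumption 2 holds for the enlarged system, and Theorem 1 applies to it.

**Bias.** We have $A^+u^+=(-\beta u,-\beta^2u)$ and $\mu(u)=0$. Hence $B_\delta^+=0$, and $\sqrt K\|m_K^+\|=O(K^{1/2-a})$.

**Covariance.** Since $(\Delta^+)^{-1}\xi_k^+=(\Delta^{-1}\xi_k,0)$, the $y$-block of $(\Delta^+)^{-1}\bar\Gamma^+(\Delta^+)^{-T}$ is $\Sigma^*$. By Lemma 6, the $y$-block of $\Sigma_K^+$ differs from it by $O(K^{b-1})$. The matrix square root is Lipschitz near $\Sigma^*\succ0$, so the two Gaussian laws are $O(K^{b-1})$ apart in $\mathcal W_1$.

**Remainder.** Here $b-a<1/2<a$, so $K^{-1/2}\sum\rho_k^2=O(K^{1/2-2(b-a)})$. The identity

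$$2\big(a-\tfrac12\big)+\big(2(b-a)-\tfrac12\big)+2(1-b)=\tfrac12$$

shows that one of the three decay exponents is at most $1/10$. Thus the term $K^{-1/7}$ is absorbed, and the Wasserstein bound follows. Testing against $\pm\|\cdot\|$, as in [1], gives the expected error. ∎

## Appendix D. Lower Bound

We prove Theorem 4. By the definition of $H$,

$$\mu(JH)=\Delta,\qquad\mu(H^T\Gamma^{-1}H)=(\Sigma^*)^{-1}.$$

**Step 1: the perturbed solution.** Let $\nu$ be an invariant probability measure of $\dot x=-f_\vartheta(x,y)$ supported in $D$. Then $\nu(\nabla\psi\,f_\vartheta(\cdot,y))=0$ for every smooth $\psi$. Taking $\psi=\mathcal R\phi$ gives

$$\nu(\phi)-\mu(\phi)=O(\|y\|+\|\vartheta\|).$$

Taking $\psi=u$, and using $JF(\cdot,0)=0$ on $D$, gives

$$
\begin{aligned}
\nu(g_\vartheta(\cdot,y))&=\nu(JF_\vartheta(\cdot,y))=\nu(A)y-\nu(JH)\vartheta+O(\|y\|^2)\\
&=\Delta(y-\vartheta)+O(\|y\|^2+\|\vartheta\|^2).
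\end{aligned}\tag{16}
$$

Thus every solution in a sufficiently small fixed ball satisfies $y^*(\vartheta)=\vartheta+O(\|\vartheta\|^2)$.

For existence, note that $\{\chi\le\chi_0/2\}\subset D$ is compact and forward invariant when $y$ and $\vartheta$ are small. The invariant measures supported in $D$ therefore form a nonempty compact convex set, with closed graph in $y$. By (16), the correspondence $y\mapsto\{y-\Delta^{-1}\nu(g_\vartheta(\cdot,y))\}$ maps the ball $\|y\|\le2\|\vartheta\|$ into itself. Kakutani's fixed point theorem gives a solution.

**Step 2: the likelihood.** Write $\vartheta=t/\sqrt K$. Subtracting the $k$th observation from $F(x_k,y_k)$ gives the observable quantity $\tilde N_k=N_k+H(x_k)\vartheta$. The likelihood ratio against $\vartheta=0$ is

$$\mathcal L_t=\exp\big(t^TS_K-\tfrac12t^TI_Kt\big),$$

where

$$S_K=\frac1{\sqrt K}\sum H(x_k)^T\Gamma^{-1}\tilde N_k,\qquad I_K=\frac1K\sum H(x_k)^T\Gamma^{-1}H(x_k).$$

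Since $H$ is bounded,

$$\mathbb E_0\mathcal L_t^2=\mathbb E_0\big[\mathcal L_{2t}\,e^{t^TI_Kt}\big]\le e^{C\|t\|^2}.\tag{17}$$

Fix $\varepsilon>0$, and let

$$G_K=\Omega_K\cap\{\|I_K-(\Sigma^*)^{-1}\|\le\varepsilon\},\qquad p_0=\mathbb P_0\Big(\bigcap_K\Omega_K\Big),\qquad n=\lceil\sqrt K\rceil.$$

By hypothesis, $\mathbb P_0(\Omega_n\setminus G_K)\to0$. By (17) and Cauchy–Schwarz, the same holds under $\mathbb P_\vartheta$. The laws of the data up to time $n$ have Kullback–Leibler divergence $O(n\|t\|^2/K)$, so Pinsker's inequality gives $\mathbb P_\vartheta(\Omega_n)-\mathbb P_0(\Omega_n)\to0$. Hence, uniformly for bounded $t$,

$$\mathbb P_\vartheta(G_K)\to p_0,\qquad\mathbb P_\vartheta(\Omega_K)\to p_0.\tag{18}$$

**Step 3: the Bayes risk.** We follow the standard local minimax argument [26, Ch. 8]. Give $t$ the prior $\mathcal N(0,\sigma^2I)$. Its posterior is Gaussian with covariance $(I_K+\sigma^{-2}I)^{-1}$.

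Anderson's lemma [26, Lemma 8.5] says that a shift of a centered Gaussian cannot reduce the expectation of a loss with symmetric convex sublevel sets. Apply it to the loss $\min(\|\cdot\|,M)$, and use (18) and Fatou's lemma. The Bayes risk of $\sqrt K\,T_K$ as an estimator of $t$, restricted to $G_K$, has limit inferior at least

$$p_0\inf_{P}\ \mathbb E\min\big(\|(P+\sigma^{-2}I)^{-1/2}G\|,\,M\big).$$

Here $G$ is standard Gaussian, and the infimum is over $P\succeq0$ within $\varepsilon$ of $(\Sigma^*)^{-1}$. The same Bayes risk is at most

$$\sup_{\|t\|\le R}\mathbb E_\vartheta\big[\|\sqrt K\,T_K-t\|\,1_{\Omega_K}\big]+M\,\mathbb P(\sigma\|G\|>R).$$

Let $K\to\infty$, then $R\to\infty$, and finally $\varepsilon\to0$ and $\sigma,M\to\infty$. By Step 1, $\sqrt K\,y^*(\vartheta)=t+o(1)$ uniformly for bounded $t$. Dividing by $p_0$ and using (18) proves the lower bound.

**Step 4: attainment.** For the filtered algorithm, Lemma 5 with $w_k=1$ verifies the hypothesis on the design. By (14), Lemma 6 and the proof of Theorem 3,

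$$1_{\Omega_K}\Big(\sqrt K\,\bar y_K-\frac1{\sqrt K}\sum\Delta^{-1}J(x_k)\tilde N_k\Big)\to0\quad\text{in }L^2(\mathbb P_0).$$

By (17), this also holds in $L^1(\mathbb P_\vartheta)$, uniformly for bounded $t$. Under $\mathbb P_\vartheta$, the normalized sum equals

$$\frac1{\sqrt K}\sum\Delta^{-1}J(x_k)N_k+\Big(\frac1K\sum\Delta^{-1}J(x_k)H(x_k)\Big)t.$$

By (17) again, the empirical averages over $x_k$ have the same limits as under $\mathbb P_0$. The second term therefore tends to $t$, and the predictable covariance of the first tends to $\Sigma^*$.

Condition on $\Omega_n$ as in the proof of Theorem 1, apply Lemma 3 with fixed $\varepsilon$, and then let $\varepsilon\to0$. This shows that $\sqrt K(\bar y_K-y^*(\vartheta))$, conditioned on $\Omega_K$, converges to $\mathcal N(0,\Sigma^*)$ in $\mathcal W_1$, uniformly for bounded $t$. Equality follows. ∎
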